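# How Many Quasi-Newton Steps Does a Bayesian Coreset Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The quasi-Newton coreset algorithm of Naik, Rousseau and Campbell subsamples $M$ of $N$ data points and refines their weights by Newton-like steps with regularization $\tau$. Each step costs a pass over the data, but the number of steps needed is not known when no exact coreset exists. We determine it for smooth models of fixed dimension, with finitely many Monte Carlo draws per step and without log-concavity. The KL error descends a staircase. It reaches order $M^{-1}N^{1-p}$ within $O((1+\tau N^p/M)\log N)$ steps and stays there for order $\tau N^{p+1}/M$ steps. With $\tau=MN^{-p-1/2}$, the iteration has convergence order exactly $p$, although it evaluates no derivative of the likelihood. Thus a constant-size coreset needs order $N$ steps or more when $\tau$ is fixed, and $\Theta(\log\log N)$ steps at this scaling with $p\ge2$. For a coreset of size $N^{\gamma}$, with any $\gamma>0$, one step suffices. Finally, we show that if $\tau$ is taken much smaller than the least eigenvalue of the matrix it regularizes, as previous theory recommends, one step turns a good coreset into one with error of order $N$.

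## 1 Introduction

Sampling from a Bayesian posterior is expensive when every likelihood evaluation involves a large dataset. A Bayesian coreset [2] lowers this cost by replacing the $N$ observations with $M\ll N$ weighted ones. Campbell and Beronov [3] proposed choosing the weights to minimize the Kullback–Leibler (KL) divergence to the posterior. Later work found that the points themselves can be drawn uniformly at random [1, 4, 5], so the whole cost of construction lies in optimizing the weights. The quasi-Newton coreset algorithm (QNC) of Naik, Rousseau and Campbell [1] does this with regularized natural gradient steps, each of which reads all the data.

Most of the available theory concerns the best weights. With $M\gtrsim\log N$, their error is $O(N^{-1/2})$ in smooth strongly log-concave models [1, Sec. 4.1]. With polylogarithmic $M$, it is bounded in a much wider class of models [6]. Less is known about the weights that are actually computed. The convergence bound for QNC [1, Thm. 4.3] assumes exact covariances, and it contains error terms that are evaluated only when some coreset reproduces the posterior exactly. The guarantee for Coreset MCMC [7] also assumes an exact coreset, which excludes even logistic regression with continuous covariates. In [1], the regularization $\tau$ is treated as a numerical safeguard that should be as small as possible.

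In this work we ask how the error of the $K$th iterate of QNC depends on $N$, $M$, $K$ and $\tau$. We find that $\tau$ decides how many derivatives of the log-likelihood the algorithm learns, and at what speed. Theorem 1 gives matching upper and lower bounds on a sequence of error plateaus. Theorem 2 shows that a suitable $\tau$ gives any prescribed order of convergence, and bounds the error of each iterate from both sides. Theorem 3 shows that too small a $\tau$ makes the algorithm fail. To our knowledge these are the first KL bounds, in either direction, for the iterates of QNC in models with no exact coreset. Within the class we study, the computed weights also improve on the guarantees for optimal weights in [1, 6]: a constant-size coreset attains any prescribed polynomial rate in $N$.

The analysis draws on several existing ideas. Natural gradient steps in an exponential family are least squares fits [8, 9], and Wynne [10] interprets QNC as iterated projection. Kernel regression on a shrinking cloud of points tends to polynomial regression, with a degree set by the regularization [11, 12]. This "flat limit" is the mechanism behind a single step. Correcting a subsample log-likelihood with the full gradient [13, 14] is the analogue of our case $p=1$, and methods that use $p$ derivatives explicitly are known to have local order $p$ [15]. The least-norm reweightings in our proofs are the calibration weights of survey sampling [16]. It is also classical that clipping a Newton step need not give descent [17].

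## 2 Quasi-Newton coresets

Let $\Theta\subseteq\mathbb R^D$ be closed and convex, and let $\pi_0$ be a prior density on $\Theta$. The potentials $f_1,\dots,f_N$ are i.i.d. random functions on $\Theta$, typically $f_n(\theta)=\log p(X_n\mid\theta)$. The model need not be well specified. We may take the uniform subsample to be the first $M$ points. The full and coreset posteriors are
$$
\pi\propto\exp\Big(\sum_{n=1}^N f_n\Big)\pi_0,\qquad \pi_w\propto\exp(w^Tg)\,\pi_0,\qquad g=(f_1,\dots,f_M)^T,\quad w\in\mathbb R^M_{\ge0}.
$$

QNC starts from $w_0=(N/M)\mathbf 1$. At step $k$ it draws $\theta_1,\dots,\theta_S$ independently from $\pi_{w_k}$ and sets
$$
w_{k+1}=\Big(w_k+\big(\widehat{\rm Cov}[g,g]+\tau I\big)^{-1}\,\widehat{\rm Cov}\big[g,\textstyle\sum_n f_n-w_k^Tg\big]\Big)_+ .\tag{1}
$$
Here $\tau>0$, $\widehat{\rm Cov}$ is the covariance under the empirical law of the draws, and $(\cdot)_+$ clips negative entries to zero. This is Algorithm 1 of [1] with its default step size of one and no line search. We write ${\rm KL}_k={\rm KL}(\pi_{w_k}\|\pi)$.

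## 3 The step as a ridge regression

Rescale the weights to $u=Mw/N$, and equip $\mathbb R^M$ with the inner product $\langle u,v\rangle=M^{-1}\sum_m u_mv_m$ and its norm $|\cdot|_M$. Define
$$
F=\frac1N\sum_{n=1}^Nf_n,\qquad F_u=\frac1M\sum_{m=1}^Mu_mf_m,\qquad R_u=F-F_u,\qquad\lambda=\frac\tau M .
$$
For a function $h$, let $[h]\in\mathbb R^S$ have entries $S^{-1/2}\big(h(\theta_s)-S^{-1}\sum_rh(\theta_r)\big)$. Then $|[h]|^2$ is the sample variance of $h$, and (1) maps $u$ to $(u+\delta)_+$, where
$$
\delta=\operatorname*{arg\,min}_{\xi\in\mathbb R^M}\ \big|[R_u-F_\xi]\big|^2+\lambda|\xi|_M^2 .\tag{2}
$$

This form suggests what to expect. The draws have spread $N^{-1/2}$, so the $j$th derivative of the residual $R_u$ enters (2) with weight $N^{-j}$. If $N^{-j}\gg\lambda$, one step should remove that derivative. Otherwise each step should remove a fraction $N^{-j}/\lambda$ of it.

A proof must deal with three further effects. The draws are centred at the coreset mode, which starts about $\sqrt{N/M}$ posterior standard deviations from its target and moves at every step. With $S$ fixed, some sets of draws are nearly degenerate. Finally, clipping can undo the fit.

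## 4 Theoretical analysis

Fix an integer $p\ge0$. Suppose that the $f_n$ are $C^{p+2}$ and bounded above, with finite mean $\bar f=\mathbb Ef_1$. We use $|\cdot|$ for the Euclidean norm of a vector or tensor, and set
$$
\|h\|=\max_{1\le j\le p+2}\sup_\Theta|\nabla^jh|,\qquad J_jh(\theta)=\big(\partial^\alpha h(\theta)\big)_{1\le|\alpha|\le j}\in\mathbb R^{d_j},\qquad d_j=\tbinom{D+j}{j}-1 .
$$

- **A1.** For some interior point $\theta_\star$ and some $c_0>0$, $\bar f(\theta_\star)-\bar f(\theta)\ge c_0\min\{|\theta-\theta_\star|,|\theta-\theta_\star|^2\}$ on $\Theta$. The prior density is bounded, and is bounded away from zero near $\theta_\star$.
- **A2.** $\mathbb E\|f_1\|^2<\infty$ and $\|n^{-1}\sum_{i\le n}f_i-\bar f\|=O_P(n^{-1/2})$.
- **A3.** For $1\le j\le p$, the rank of $\Sigma_j(\theta)=\mathbb E[J_jf_1(\theta)J_jf_1(\theta)^T]$ is constant near $\theta_\star$.
- **A4.** The covariance matrix of $J_{p+1}f_1(\theta_\star)$ is nonsingular.

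Condition A4 implies A3 and is needed only for lower bounds. Appendix A verifies all the conditions, for every $p$, in logistic regression with a Cauchy prior. Proofs are in Appendix B.

In Theorems 1 and 2, the constants $c,C>0$ depend only on the model, $p$, $S$ and $\eta$. Both theorems also hold for ${\rm KL}(\pi\|\pi_{w_k})$.

### 4.1 The error descends a staircase

**Theorem 1.** *Let $p\ge0$, $S>d_p$ and $\eta>0$, and assume A1–A3. There are $c,C>0$ such that, whenever $C\le M\le N/2$ and $1\le K\le c\,\tau N^{p+1}/M$, the following hold with probability at least $1-\eta$.*

1. *No weight is clipped in the first $K$ steps.*
2. *If A4 holds, then $\displaystyle\min_{k\le K}{\rm KL}_k\ge\frac{c}{MN^{p-1}}$.*
3. *If $K\ge C(1+\tau N^p/M)\log N$, then $\displaystyle{\rm KL}_K\le\frac{C}{MN^{p-1}}$.*

For example, let $M\to\infty$, $\tau=MN^{-a}$ and $K=\lceil N^r\rceil$, where $r>0$ and $a+r$ is positive and not an integer. If the hypotheses, including A4, hold with $p=\lfloor a+r\rfloor$, then
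$$
{\rm KL}_K=\Theta_P\big(M^{-1}N^{\,1-\lfloor a+r\rfloor}\big).\tag{3}
$$
In this range the order of the error depends on $K$ and $\tau$ only through $K/\tau$.

If $\tau$ is fixed and $M=o(N)$, the case $p=0$ shows that bounded error requires at least order $N/M$ steps. Each step is linear in $N$, so the construction takes at least order $N^2/M$ potential evaluations. The case $p=1$ shows that error $o(1/M)$ requires at least order $N^2/M$ steps.

The real-data experiments in [1] use $\tau=0.01$ and $N=10^5$. At $M=10^3$ this gives $\tau N/M=1$ and $\tau N^2/M=10^5$. Ignoring model-dependent constants, this suggests that those runs ended on the plateau $p=1$.

### 4.2 The regularization sets the order of convergence

For smaller $\tau$, the plateau can be reached in far fewer than $\log N$ steps. Let $s_K=1+p+\dots+p^K$.

**Theorem 2.** *Let $p\ge1$, $S>d_p$ and $\eta>0$, and assume A1–A4. There are $c,C>0$ such that, whenever $C\le M\le N/2$, $\tau\le MN^{-p-1/2}$ and $1\le K\le c\,\tau N^{p+1}/M$, with probability at least $1-\eta$,*
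$$
N\Big(\frac cM\Big)^{s_K}+\frac c{MN^{p-1}}\ \le\ {\rm KL}_K\ \le\ N\Big(\frac CM\Big)^{s_K}+\frac C{MN^{p-1}} .
$$
*The upper bound does not require A4.*

Take $\tau=MN^{-p-1/2}$ with $p\ge2$. Then the plateau is reached after
$$
K=\log_p\frac{\log N}{\log M}+O(1)
$$
steps, and a bounded number of steps earlier the error still exceeds $\sqrt N$. In particular, $\tau=MN^{-5/2}$ gives error $O(1/N)$ with constant $M$ and $S$, using $O(N\log\log N)$ potential evaluations in (1).

For fixed $K$ and $M\to\infty$, the error tends to zero in probability if and only if $M^{s_K}/N\to\infty$. Hence a single step suffices for $M=N^\gamma$, $0<\gamma<1$, once $p+1>1/\gamma$.

Neither theorem needs $S\to\infty$. In fact the proofs use the law of the draws only through the bounds (4) below. They therefore also apply if the draws are Gaussian with covariance $I/N$, centred at the maximizer of the coreset log-likelihood, so that no MCMC is needed during construction.

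### 4.3 Too little regularization

The bound in [1, Thm. 4.3] leads to the advice that $\tau$ should be much smaller than the least positive eigenvalue of $G(w)={\rm Cov}_{\pi_w}[g,g]$. Fix $M$, and define $q$ by $d_{q-1}<M\le d_q$. At any point, some nontrivial combination of $f_1,\dots,f_M$ has vanishing derivatives of orders $1,\dots,q-1$. So when $\pi_w$ has spread $N^{-1/2}$, the least eigenvalue of $G(w)$ is $O(N^{-q})$. It is almost surely positive under the following condition, and the advice then requires $\tau=o(N^{-q})$.

- **A5.** The law of $J_qf_1(\theta_\star)$ gives zero mass to every affine hyperplane.

**Theorem 3.** *Fix $q\ge3$, $d_{q-1}<M\le d_q$, $S>d_q$ and $L<\infty$. Assume A5, and A1–A2 with $p=q$. Let $\tau=o(N^{-q})$. Let $w\ge0$ be any data-dependent weights, and let $w^+$ be the result of one step (1) from $w$ with fresh draws. Then*
$$
\lim_{c\downarrow0}\limsup_{N\to\infty}\Pr\Big(\mathbf 1^Tw\le LN,\ \ {\rm KL}(\pi_w\|\pi)\le L,\ \ {\rm KL}(\pi_{w^+}\|\pi)\le cN\Big)\le2^{1-M}\sum_{i=0}^{M-d_{q-1}}\binom{M-1}{i}.
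$$

The right side equals $M2^{1-M}$ when $D=1$. For any fixed $D$ it is $2^{-(1-o(1))M}$, because $d_{q-1}/d_q\to1$.

For large $M$, Theorem 2 shows that the subsample supports good weights with high probability. Theorem 3 says that an under-regularized step destroys them: it tries to fit more derivatives than nonnegative weights can match, and clipping then moves the mode by a constant. This does not contradict the bound in [1], whose error terms need not be small when the coreset is inexact.

## 5 Conclusion

The regularization in QNC controls both its order of convergence and the accuracy at which it stalls. A fixed $\tau$ makes the number of passes grow like $N/M$ or faster, and a very small $\tau$ makes the iteration fail. The choice $\tau=MN^{-p-1/2}$ gives a method of order $p$.

Our results are for fixed dimension, unit step size and exact arithmetic. The condition number in (1) grows like $N^{p-1/2}$ at this scaling, which will limit $p$ in floating point, and we have not tested the scaling numerically. The dependence of the constants on $D$, and the effect of a line search in the setting of Theorem 3, remain open.

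## A Discussion of the conditions

**Compact parameter spaces.** If $\Theta$ is compact, the growth bound in A1 holds whenever $\bar f$ has a unique maximizer that is interior and has a nonsingular Hessian. Condition A2 holds if the derivatives of $f_1$ up to order $p+3$ have square-integrable suprema, since Lipschitz parametric classes are Donsker [18, Sec. 2.7]. No concavity is required.

**Logistic regression.** Let $\Theta=\mathbb R^D$ and $f_1(\theta)=y\,x^T\theta-\psi(x^T\theta)$, where $\psi(t)=\log(1+e^t)$. Suppose that $x$ has a density and all moments, and that $y\in\{0,1\}$ follows the model with parameter $\theta_\star\ne0$. Take any bounded, positive, continuous prior.

The function $\bar f$ is concave with negative definite Hessian, which gives A1. Each $\psi^{(j)}$ with $j\ge1$ is a difference of bounded monotone functions. Hence the class $\{x^\alpha\psi^{(j)}(x^T\theta):\theta\in\mathbb R^D\}$ lies in a difference of two VC-subgraph classes with square-integrable envelopes. It is therefore Donsker [18, Sec. 2.6], which gives A2.

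Suppose that A5 fails for some $q$. By analyticity, for one value of $y$ there is then an identity in $x$,
$$
P_0+\big(y-\psi'(x^T\theta_\star)\big)P_1(x)-\sum_{j=2}^q\psi^{(j)}(x^T\theta_\star)P_j(x)=0,
$$
where $P_j$ is a homogeneous polynomial of degree $j$ and $P_1,\dots,P_q$ are not all zero. Let $j$ be the largest index with $P_j\ne0$, and choose $v$ with $v^T\theta_\star=1$ and $P_j(v)\ne0$. Put $x=tv$ and continue to complex $t$. Since $\psi^{(l)}$ has a pole of order exactly $l$ at $t=\mathrm i\pi$, the left side has a pole of order $j$ there, a contradiction. So A5 holds for every $q$, and A3–A4 hold for every $p$.

## B Proofs

In B.1–B.3, the constants $c,C$ may change between lines, and $x\asymp y$ means $cy\le x\le Cy$. We take $M$, and hence $N$, sufficiently large. We discard a bounded number of events of probability at most $\eta$, which suffices because $\eta$ is arbitrary. Put
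$$
b=M^{-1/2},\qquad\sigma=b^2N^{-p-1},\qquad\mathcal H={\rm span}(f_1,\dots,f_N).
$$

### B.1 Preliminary lemmas

**Lemma 1.** *For every sufficiently small closed ball $U$ centred at $\theta_\star$, there is $\epsilon_0>0$ such that each $H$ with $\|H-\bar f\|\le\epsilon_0$ has a unique maximizer $\theta_H\in U$, and*
$$
H(\theta_H)-H(\theta)\ge c\min\{|\theta-\theta_H|,|\theta-\theta_H|^2\}.
$$
*For large $N$, under the law proportional to $e^{NH}\pi_0$, the density of $z=\sqrt N(\theta-\theta_H)$ lies between $c\,1\{|z|\le1\}$ and $Ce^{-c|z|}$. For two such functions, $|\theta_H-\theta_{H'}|\asymp|\nabla(H-H')(\theta_{H'})|$.*

*Proof.* A1 gives $\nabla^2\bar f(\theta_\star)\preceq-2c_0I$. So if the radius $r\le1$ of $U$ and $\epsilon_0$ are small, then $-CI\preceq\nabla^2H\preceq-cI$ and $\pi_0\ge c$ on $U$. For $|\theta-\theta_\star|\ge r/2$,
$$
H(\theta)-H(\theta_\star)\le-(c_0r/2-\epsilon_0)|\theta-\theta_\star|.
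$$
Thus $\theta_H$ lies within $r/2$ of $\theta_\star$, and the growth bound follows. The quantity $N(H(\theta_H)-H(\theta))$ is then at least $c(|z|-1)$ everywhere, and at most $C$ for $|z|\le1$. This gives the density bounds. The last claim follows from the Hessian bounds, since $\nabla(H-H')(\theta_{H'})=\nabla H(\theta_{H'})-\nabla H(\theta_H)$. ∎

Fix $U$ so that the ranks in A3 are constant on it, and let $\hat\theta=\theta_F$. Define the nested affine spaces and squared distances
$$
\mathcal A_j=\{u\in\mathbb R^M:J_jR_u(\hat\theta)=0\},\qquad a_j(u)=\min_{v\in\mathcal A_j}|u-v|_M^2,
$$
with $\mathcal A_0=\mathbb R^M$. Let $u^\circ$ be the projection of $\mathbf 1$ onto $\mathcal A_p$, and let $T=\nabla^{p+1}R_{u^\circ}(\hat\theta)$. We write $T[x^p]\in\mathbb R^D$ for the contraction of $T$ with $p$ copies of $x$.

**Lemma 2.** *There is a sequence $\epsilon_M\to0$ such that the following hold with probability at least $1-\eta$.*

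*(a) $\|F-\bar f\|\le CN^{-1/2}$, $\|R_{\mathbf 1}\|\le Cb$, and $\|F_\xi\|\le C|\xi|_M$ for all $\xi$.*

*(b) For $1\le j\le p$, $\theta\in U$ and $h\in\mathcal H$, the equation $J_jF_\xi(\theta)=J_jh(\theta)$ is solvable. Its least-norm solution satisfies $|\xi|_M\le C|J_jh(\theta)|$ and $\max_m|\xi_m|\le\epsilon_Mb^{-1}|J_jh(\theta)|$.*

*(c) Under A4, $|\nabla R_{\mathbf 1}(\hat\theta)|\ge cb$, and $|T[x^p]|\ge cb|x|^p$ for all $x$.*

*Proof.* Part (a) follows from A2, Cauchy–Schwarz and the law of large numbers.

For (b), constant rank implies that the projection onto the range of $\Sigma_j(\theta)$ is continuous on $U$, and that the least positive eigenvalue is bounded below. Almost surely, each $J_jf_n(\theta)$ lies in this range for a countable dense set of $\theta$, and hence for all $\theta\in U$. The matrix $\hat\Sigma_j=M^{-1}\sum_mJ_jf_m(J_jf_m)^T$ converges to $\Sigma_j$ uniformly on $U$. So with high probability it has the same range and a bounded pseudoinverse. The least-norm solution is
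$$
\xi_m=J_jf_m(\theta)^T\hat\Sigma_j(\theta)^+J_jh(\theta).
$$
Both bounds follow, because a finite second moment gives $\max_{m\le M}\|f_m\|=o_P(\sqrt M)$.

For (c), consider any sequence with $M\to\infty$ and $N\ge2M$. By the central limit theorem and A4, $(1/M-1/N)^{-1/2}J_{p+1}R_{\mathbf 1}(\theta_\star)$ has a nondegenerate Gaussian limit, which does not depend on the sequence. By A2 and Lemma 1, the same holds at $\hat\theta$. This proves the first claim.

The formula for $\xi$ gives $T=\nabla^{p+1}R_{\mathbf 1}(\hat\theta)-\hat W J_pR_{\mathbf 1}(\hat\theta)$, where $\hat W$ converges in probability to a constant linear map. So $(1/M-1/N)^{-1/2}T$ converges to a symmetric tensor $T_\infty$ that has a density. For each unit vector $x$, the condition $T_\infty[x^p]=0$ defines a subspace of codimension $D$. These subspaces vary smoothly over a sphere of dimension $D-1$, so their union is a null set. Hence $\min_{|x|=1}|T_\infty[x^p]|>0$ almost surely, which proves the second claim. ∎

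Until the end of B.3, we condition on data satisfying Lemma 2. Define
$$
\mathcal E(h)=\sum_{j=1}^{p+1}N^{2-j}|\nabla^jh(\hat\theta)|^2 .
$$

**Lemma 3.** *If $R=R_u$ has sufficiently small $\|R\|$, then both ${\rm KL}(\pi_w\|\pi)$ and ${\rm KL}(\pi\|\pi_w)$ lie between $c\,\mathcal E(R)-CN^{-p}\|R\|^2$ and $C\mathcal E(R)+CN^{-p}\|R\|^2$.*

*Proof.* We use the path representation of the divergence, as in [1, 3]. Let $H_t=F_u+tR$, and let ${\rm Var}_t$ be the variance under the law proportional to $e^{NH_t}\pi_0$. Taylor's formula for the log normalizing constant gives
$$
{\rm KL}(\pi_w\|\pi)=\int_0^1(1-t){\rm Var}_t(NR)\,dt,\qquad{\rm KL}(\pi\|\pi_w)=\int_0^1t\,{\rm Var}_t(NR)\,dt .
$$
Expand $NR$ to order $p+1$ in $z=\sqrt N(\theta-\theta_{H_t})$. By Lemma 1, the remainder has $L^2$ norm at most $CN^{-p/2}\|R\|$. The two density bounds also show that the variance of a polynomial in $z$ of bounded degree is comparable to the sum of squares of its nonconstant coefficients. Here that sum is comparable to $\mathcal E_t(R)$, defined like $\mathcal E(R)$ with $\theta_{H_t}$ in place of $\hat\theta$. Finally, $|\theta_{H_t}-\hat\theta|\le C|\nabla R(\hat\theta)|$, so
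$$
|\mathcal E_t(R)^{1/2}-\mathcal E(R)^{1/2}|\le C\sqrt N\,\|R\|\,|\nabla R(\hat\theta)|\le\tfrac12\mathcal E(R)^{1/2}.\qquad∎
$$

We now study one step from a point $u$ with $\|R_u\|$ small. Write
$$
\vartheta=\theta_{F_u},\qquad e=|\vartheta-\hat\theta|\asymp|\nabla R_u(\hat\theta)|,\qquad z_s=\sqrt N(\theta_s-\vartheta),\qquad\zeta=1+\max_s|z_s|^{p+1}.
$$
Let $\Gamma$ be the sample covariance matrix of the monomials $(z_s^\alpha)_{1\le|\alpha|\le p}$. Put $\chi=\max\{\zeta,\|\Gamma^{-1}\|_{\rm op}^{1/2}\}$, with $\chi=\zeta$ if $p=0$. Conditionally on $u$,
$$
\mathbb E\zeta^2\le C,\qquad\Pr(\chi>t)\le Ct^{-c}.\tag{4}
$$
To see this, note that the joint density of the $z_s$ is at most $C\exp(-c\sum_s|z_s|)$. This gives the first bound. Since $S>d_p$, $\det\Gamma$ is a nonzero polynomial in the $z_s$. Under a fixed log-concave density, a fixed nonzero polynomial of degree $m$ has absolute value at most $t$ with probability $O(t^{1/m})$ [19]. The second bound now follows from $\|\Gamma^{-1}\|_{\rm op}\le(C\zeta^2)^{d_p-1}/\det\Gamma$.

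Let $X(h)^2=\sum_{j=1}^pN^{-j}|\nabla^jh(\vartheta)|^2$. Taylor expansion at $\vartheta$ gives
$$
|[h]|^2\le C\zeta^2\big(X(h)^2+N^{-p-1}\|h\|^2\big),\qquad X(h)^2\le C\chi^4\big(|[h]|^2+N^{-p-1}\|h\|^2\big).\tag{5}
$$
If $\|h\|\le Cb$ and $X(h)^2\le C\sigma$, then expanding $\nabla^jh$ at $\vartheta$ gives $|\nabla^jh(\hat\theta)|\le Cb(e+N^{-1/2})^{p+1-j}$ for $1\le j\le p+1$. For such $h$, therefore,
$$
\mathcal E(h)\le CNb^2(e+N^{-1/2})^{2p}.\tag{6}
$$

The central quantity is the value of the ridge problem,
$$
\Phi(h)=\min_\xi\big\{|[h-F_\xi]|^2+\lambda|\xi|_M^2\big\}.
$$
The next lemma compares it with a form that depends on neither the draws nor the current mode. Put
$$
\nu_j=\min\{\lambda,N^{-j}\},\qquad Q(h)=\sum_{j=1}^p\nu_j|\nabla^jh(\hat\theta)|^2,\qquad\omega=N^{-p-1}+\nu_1e^2 .
$$

**Lemma 4.** *If $\lambda\ge N^{-p-1}$ and $h\in\mathcal H$, then*
$$
\Phi(h)\le C\zeta^2\big(Q(h)+\omega\|h\|^2\big),\qquad Q(h)\le C\chi^4\big(\Phi(h)+\omega\|h\|^2\big).
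$$

*Proof.* Define $Q'$ like $Q$, with $\vartheta$ in place of $\hat\theta$. Since $|Q(h)^{1/2}-Q'(h)^{1/2}|\le C\nu_1^{1/2}e\|h\|$, it suffices to treat $Q'$.

For the first bound, let $i$ be the largest index in $\{1,\dots,p\}$ with $\lambda\le N^{-i}$. Take the least-norm $\xi$ with $J_iF_\xi(\vartheta)=J_ih(\vartheta)$. If there is no such index, take $i=0$ and $\xi=0$. By Lemma 2, $\lambda|\xi|_M^2\le CQ'(h)$ and $\|F_\xi\|\le C\|h\|$. For $i<j\le p$ we have $N^{-j}=\nu_j\le\lambda$, so
$$
X(h-F_\xi)^2\le2Q'(h)+C\lambda|\xi|_M^2\le CQ'(h).
$$
Now apply the first inequality in (5) to $h-F_\xi$.

For the second bound, let $\xi$ attain $\Phi(h)$. Then $Q'(h)\le2X(h-F_\xi)^2+C\lambda|\xi|_M^2$. Apply the second inequality in (5), and use $N^{-p-1}\|F_\xi\|^2\le C\lambda|\xi|_M^2\le C\Phi(h)$. ∎

**Lemma 5.** *For all $\xi,v\in\mathbb R^M$, the step $\delta$ in (2) satisfies*
$$
\lambda|\langle\delta,\xi\rangle|\le\sqrt{\Phi(R_u)\Phi(F_\xi)},\qquad|u+\delta-v|_M^2\le|u-v|_M^2+\frac{4\Phi(R_v)-\Phi(R_u)}{2\lambda}.
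$$

*Proof.* Let $B\xi=[F_\xi]$, with adjoint $B^*$. Then $\delta=B^*(BB^*+\lambda I)^{-1}[R_u]$, and $\Phi$ is the quadratic form of the positive semidefinite bilinear form $\Phi(h,h')=\lambda[h]^T(BB^*+\lambda I)^{-1}[h']$. Hence $\lambda\langle\delta,\xi\rangle=\Phi(R_u,F_\xi)$, which gives the first claim. Using $F_{u-v}=R_v-R_u$ and $\lambda|\delta|_M^2\le\Phi(R_u)$, we also get
$$
\lambda\big(|u+\delta-v|_M^2-|u-v|_M^2\big)\le2\Phi(R_u,R_v)-\Phi(R_u)\le2\Phi(R_v)-\tfrac12\Phi(R_u).\qquad∎
$$

### B.2 Proof of Theorem 1

*Roadmap.*

1. We define a set of regular weights, all of whose entries are positive.
2. We show that a step from this set moves towards each $\mathcal A_j$, up to higher-order terms.
3. We bound the total movement parallel to $\mathcal A_p$, so that the iterates stay regular.
4. Regular weights cannot correct all derivatives up to order $p+1$. This gives the lower bound.
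5. Downward induction on $j$ gives the upper bound.

*Proof.* Put $t=KN^{-p-1}/\lambda$. The hypothesis on $K$ lets us take $t$ as small as we wish. In particular $\lambda\ge N^{-p-1}$. A subscript $k$ refers to the step taken from $u_k$, and we abbreviate $R_k=R_{u_k}$ and $\Phi_k=\Phi(R_k)$.

**Step 1: regular weights.** Let $P$ be the orthogonal projection onto $\{\xi:J_pF_\xi(\hat\theta)=0\}$. For a small $\epsilon\le1/2$ and a large $L$, call $u$ *regular* if
$$
a_p(u)\le L^2b^2\qquad\text{and}\qquad|P(u-\mathbf 1)|_M\le\epsilon b .
$$
In Steps 1–4, the constants $c,C$ do not depend on $\epsilon$ or $L$. We choose $\epsilon$, then $L$, then the bounds on $t$ and $M$. By Lemma 2 and the monotonicity of $\nu_j$,
$$
a_j(u)\asymp|J_jR_u(\hat\theta)|^2,\qquad Q(R_u)\asymp\sum_{j=1}^p\nu_ja_j(u).\tag{7}
$$
Thus $a_p(\mathbf 1)\le Cb^2$, and $\mathbf 1$ is regular. Any regular $u$ has $|u-\mathbf 1|_M\le CLb$ and $\|R_u\|\le CLb$.

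For regular $u$, the entries of $P(u-\mathbf 1)$ are at most $\sqrt M\epsilon b=\epsilon$ in absolute value. The vector $(I-P)(u-\mathbf 1)$ is the least-norm solution in Lemma 2(b) for $h=F_{u-\mathbf 1}$ at $\hat\theta$, so its entries are at most $CL\epsilon_M$ in absolute value. Hence all entries of $u$ lie in $(0,2)$.

Let $\hat u_0=\mathbf 1$ and $\hat u_{k+1}=u_k+\delta_k$, and let $\kappa$ be the first $k$ for which $\hat u_k$ is not regular. Then $u_k=\hat u_k$ for $k<\kappa$.

**Step 2: drift.** Suppose that $p\ge1$ and $u$ is regular, and take expectations over one set of draws. Since $\nu_1e^2\le CQ(R_u)$, every $h$ with $\|h\|\le CLb$ satisfies
$$
\omega\|h\|^2\le CL^2\sigma+CL^2b^2Q(R_u).\tag{8}
$$
By (4), $\chi\le C$ with probability at least $1/2$. Apply the second bound of Lemma 4 to $R_u$ on this event. For large $M$, the last term of (8) can be absorbed, leaving
$$
Q(R_u)\le C\,\mathbb E\Phi(R_u)+CL^2\sigma.\tag{9}
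$$

Fix $1\le j\le p$, and let $v$ be the projection of $u$ onto $\mathcal A_j$. Then $\|R_v\|\le CLb$ and $a_i(v)=0$ for $i\le j$. For $i>j$ we have $a_i(v)\le a_i(u)$, because $\mathcal A_i\subseteq\mathcal A_j$. The first bound of Lemma 4 and (7)–(9) give
$$
\mathbb E\Phi(R_v)\le C\sum_{j<i\le p}\nu_ia_i(u)+CL^2\sigma+CL^2b^2\,\mathbb E\Phi(R_u).
$$
For large $M$, Lemma 5 now yields
$$
\mathbb E\,a_j(u+\delta)\le a_j(u)-\frac{\mathbb E\Phi(R_u)}{4\lambda}+\frac C\lambda\Big(\sum_{j<i\le p}\nu_ia_i(u)+L^2\sigma\Big).\tag{10}
$$

**Step 3: the iterates stay regular.** Let $p\ge1$ and $t\le L^{-2}$. All sums in this step run over $k<\kappa\wedge K$. Summing (10) with $j=p$, and using $K\sigma/\lambda=tb^2$, gives
$$
\mathbb E\,a_p(\hat u_{\kappa\wedge K})+\frac1{4\lambda}\mathbb E\sum_k\Phi_k\le Cb^2.\tag{11}
$$
A unit vector $\xi$ in the range of $P$ has $Q(F_\xi)=0$. Lemmas 4 and 5 therefore give $|P\delta_k|_M\le C\lambda^{-1}(\Phi_k\zeta_k^2\omega_k)^{1/2}$. By (4), (9) and (11),
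$$
\frac1\lambda\mathbb E\sum_k\zeta_k^2\omega_k\le Ct+\frac C\lambda\mathbb E\sum_kQ(R_k)\le C(t+b^2).
$$
Cauchy–Schwarz then gives $\mathbb E\sum_k|P\delta_k|_M\le Cb\sqrt{t+b^2}$. By Markov's inequality,
$$
\Pr(\kappa\le K)\le CL^{-2}+C\epsilon^{-1}\sqrt{t+b^2}\le\eta
$$
for large $L$, small $t$ and large $M$.

If $p=0$, then $P=I$, $a_0=0$ and $\Phi(h)\le C\zeta^2\|h\|^2/N$. Lemma 5 gives $|\delta_k|_M\le C\zeta_k^2b/(\lambda N)$, so $\Pr(\kappa\le K)\le Ct/\epsilon\le\eta$. This proves part 1 for all $p$.

**Step 4: the lower bound.** For regular $u$, we have $|u-u^\circ|_M^2=|P(u-\mathbf 1)|_M^2+a_p(u)$. Hence
$$
|\nabla^{p+1}R_u(\hat\theta)-T|\le C\epsilon b+C|J_pR_u(\hat\theta)|.\tag{12}
$$
Under A4, choose $\epsilon$ so that $C\epsilon$ is at most half the constant in Lemma 2(c). Then (12) forces $|J_{p+1}R_u(\hat\theta)|\ge cb$, and so
$$
\mathcal E(R_u)\ge cb^2N^{1-p}.\tag{13}
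$$
The remainder in Lemma 3 is at most $CL^2b^2N^{-p}$, which is negligible in comparison. This proves part 2.

**Step 5: the upper bound.** From now on, constants may depend on $L$ and $\epsilon$. For $p=0$, part 3 follows from Lemma 3 and $\|R_K\|\le Cb$. So let $p\ge1$, and put $x_{j,k}=\mathbb E[a_j(u_k);\,k<\kappa]\le Cb^2$. By (7), (9) and (10), for some $c\le1$,
$$
x_{j,k+1}\le\Big(1-\frac{c\nu_j}\lambda\Big)x_{j,k}+\frac C\lambda\Big(\sum_{j<i\le p}\nu_ix_{i,k}+\sigma\Big).
$$
Choose $K_0=O((1+\lambda N^p)\log N)$ with $(1-c\nu_p/\lambda)^{K_0}\le N^{-p-1}$. Downward induction on $j$ shows that $\nu_jx_{j,k}\le C\sigma$ for all $k\ge(p+1-j)K_0$. The hypothesis of part 3 lets us assume $K-1\ge pK_0$. By Markov's inequality and (4), we may then restrict to the event
$$
\kappa>K,\qquad Q(R_{K-1})\le C\sigma,\qquad\chi_{K-1}\le C.
$$
We have $|[R_{k+1}]|^2\le\Phi_k$ whenever $k+1<\kappa$. So (5), Lemma 4 and (8) give
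$$
X_k(R_{k+1})^2\le C\chi_k^6\big(Q(R_k)+\sigma\big).\tag{14}
$$
In particular, $X_{K-1}(R_K)^2\le C\sigma$. By (6) and Lemma 3, it only remains to show that $e_{K-1}^2\le C/N$.

Let $\rho=\lambda N^p$, and let $\rho_0\le1$ be a small constant. If $\rho\ge\rho_0$, then $\nu_1\ge\rho_0N^{-p}$, and the claim follows from $\nu_1e_{K-1}^2\le C\sigma$.

If $\rho<\rho_0$, we use $Q(R_k)\le C\lambda a_p(u_k)$ in (14), together with
$$
|J_pR_{k+1}(\hat\theta)|\le CN^{p/2}X_k(R_{k+1})+Cbe_k\tag{15}
$$
and $e_k^2\le Ca_p(u_k)$. For $k+1<\kappa$, these give
$$
a_p(u_{k+1})\le C\chi_k^6\big((\rho+b^2)a_p(u_k)+N^{-1}\big).
$$
By (4), there is $s\in(0,1)$ such that $\mathbb E\chi_k^{6s}\le C$ conditionally on the past. For small $\rho_0$ and large $M$, the quantities $y_k=\mathbb E[a_p(u_k)^s;\,k<\kappa]$ therefore satisfy $y_{k+1}\le y_k/2+CN^{-s}$. Since $K\ge C\log N$, we get $y_{K-1}\le CN^{-s}$. Markov's inequality gives $e_{K-1}^2\le C/N$ outside a further event of probability $\eta$. ∎

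### B.3 Proof of Theorem 2

*Roadmap.*

1. We show that each step nearly removes the first $p$ derivatives of the residual at the current mode.
2. We deduce that $e_{k+1}\asymp be_k^p$ until $e_k$ reaches a threshold set by the draws.
3. We solve this recursion and convert it to KL bounds.

*Proof.* We work on the event $\kappa>K$ from B.2.

**Step 1: one step.** Consider a step from $u$ to $u'=u+\delta$, both regular, so that $|\delta|_M\le Cb$. Write $R'=R_{u'}$ and $X=X(R')$. Let $\xi$ be the least-norm solution of $J_pF_\xi(\vartheta)=J_pR'(\vartheta)$. Then $|\xi|_M\le C\min\{b,N^{p/2}X\}$, and (5) gives $|[R'-F_\xi]|\le C\chi\sqrt\sigma$.

The normal equations for (2) state that $[R']^T[F_\xi]=\lambda\langle\delta,\xi\rangle$. Since $\lambda\le N^{-p-1/2}$,
$$
|[R']|^2=[R']^T[R'-F_\xi]+\lambda\langle\delta,\xi\rangle\le C\chi\sqrt\sigma\,|[R']|+C\sqrt\sigma X .
$$
Thus $|[R']|^2\le C\chi^2\sigma+C\sqrt\sigma X$. Substituting into (5) gives $X^2\le C\chi^6\sigma+C\chi^4\sqrt\sigma X$, and hence
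$$
X\le C\chi^4\sqrt\sigma.\tag{16}
$$

**Step 2: the recursion.** Put $\beta=\chi^4N^{-1/2}$ and $\Delta=\hat\theta-\vartheta$. Expand $\nabla R'$ at $\vartheta$, and bound the derivatives of $R'$ of order at most $p$ by (16). This gives
$$
\Big|\nabla R'(\hat\theta)-\frac1{p!}\nabla^{p+1}R'(\hat\theta)[\Delta^p]\Big|\le Cb\beta(e+\beta)^{p-1}+Cbe^{p+1}.\tag{17}
$$
The new mode error is $e'\asymp|\nabla R'(\hat\theta)|$, so $e'\le Cb(e+\beta)^p$.

Now assume A4, and suppose that $e\ge C_1\beta$ for a large constant $C_1\ge1$. By (15), (16) and $e\le Cb$, we have $|J_pR'(\hat\theta)|\le Cb^2$. Then (12) and Lemma 2(c) give $|\nabla^{p+1}R'(\hat\theta)[\Delta^p]|\ge cbe^p$. The right side of (17) is at most $C(C_1^{-1}+b)be^p$. Hence $e'\ge cbe^p$.

By (4) and a union bound over a geometric series, we may restrict to the event that $\chi_k^4\le C2^{K-k}$ for all $k<K$. Put $\beta_k^*=C_22^{K-k}N^{-1/2}$, with $C_2$ large enough that $\beta_k^*\ge C_1\beta_k$. There are then constants $c_3\le C_3$ such that, for $k<K$,
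$$
e_{k+1}\le C_3b\max\{e_k,\beta_k^*\}^p,\qquad e_{k+1}\ge c_3be_k^p\quad\text{if }e_k\ge\beta_k^* .
$$
We may also arrange that $e_k\le C_3b\le1/2$ for all $k\le K$, and, by Lemma 2(c), that $e_0\ge c_3b$. Only the lower bounds use A4.

**Step 3: conclusion.** We claim that $e_k\le\max\{(C_3b)^{s_k},\beta_k^*\}$. This holds for $k=0$. If $\beta_k^*\le1$, the induction step follows from $s_{k+1}=1+ps_k$ and $C_3b(\beta_k^*)^p\le\beta_{k+1}^*$. If $\beta_k^*>1$, it follows from $e_{k+1}\le1/2<\beta_{k+1}^*$.

Since $\chi_{K-1}\le C$, (16) allows us to apply (6) at the last step. This gives
$$
\mathcal E(R_K)\le CNb^2(e_{K-1}+N^{-1/2})^{2p}\le CN(C_3b)^{2s_K}+Cb^2N^{1-p}.
$$
Lemma 3 now proves the upper bound.

For the lower bound, let $\ell_k=(c_3b)^{s_k}$, so that $\ell_{k+1}\le\ell_k/2$. If $\ell_{K-1}\ge\beta_{K-1}^*$, then $\ell_k\ge\beta_k^*$ for every $k<K$. Induction gives $e_K\ge\ell_K$, and so $\mathcal E(R_K)\ge cN\ell_K^2$. If instead $\ell_{K-1}<\beta_{K-1}^*$, then $N\ell_K^2\le Cb^2N^{1-p}$. In either case, (13) gives
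$$
\mathcal E(R_K)\ge c\big(N\ell_K^2+b^2N^{1-p}\big),
$$
and Lemma 3 completes the proof. ∎

### B.4 Proof of Theorem 3

*Roadmap.*

1. We show that the unclipped step converges to weights $u^\dagger$ determined by the subsample and the rescaled draws.
2. Except with the stated probability, $u^\dagger$ has entries of both signs.
3. For almost all draws, deleting some but not all of its entries leaves a nonzero gradient at $\theta_\star$.
4. Such a gradient forces an error of order $N$.

*Proof.* Let $Y_m=J_qf_m(\theta_\star)$, $\bar Y=\mathbb EY_1$ and $Av=M^{-1}\sum_mv_mY_m$. A prime denotes the coordinates of order less than $q$, and a double prime those of order $q$. We take the first coordinate to be the derivative $\partial_1$. By A5, almost surely $A$ is injective and $A'$ is surjective. The first coordinate of $\bar Y$ is zero, and $\bar Y'\ne0$ because it contains the Hessian of $\bar f$.

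In this proof, $z=(z_1,\dots,z_S)$ with $z_s=\sqrt N(\theta_s-\hat\theta)$. Call $z$ *unisolvent* if no nonzero polynomial of degree at most $q$ vanishes at all the $z_s$. Since $S>d_q$, such $z$ form an open set of full measure.

**Step 1: the limit of the step.** For $y=(y_\alpha)_{|\alpha|=q}$, let $|y|_z^2$ be the least sample variance, over $z_1,\dots,z_S$, of a polynomial $\sum_{|\alpha|=q}y_\alpha x^\alpha/\alpha!+P(x)$ with $\deg P<q$. For unisolvent $z$, $|\cdot|_z$ is a Euclidean norm, and we define
$$
u^\dagger(z)=\operatorname*{arg\,min}\big\{|\bar Y''-A''v|_z^2:\ A'v=\bar Y'\big\}.\tag{18}
$$
Fix $f_1,\dots,f_M$. Consider any sequence along which $N\to\infty$, $\|F-\bar f\|\to0$, $u$ is bounded, and $z$ tends to a unisolvent $z^*$. We claim that $\hat u=u+\delta$ tends to $u^\dagger(z^*)$.

By (2), $\hat u$ minimizes $\Psi(v)=N^q|[R_v]|^2+N^q\lambda|v-u|_M^2$, and $N^q\lambda\to0$. Up to an additive constant,
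$$
N^{q/2}R_v(\theta_s)=\sum_{1\le|\alpha|\le q}N^{(q-|\alpha|)/2}\,\partial^\alpha R_v(\hat\theta)\frac{z_s^\alpha}{\alpha!}+O\big(N^{-1/2}(1+|v|_M)\big).\tag{19}
$$
The affine map $v\mapsto J_qR_v(\hat\theta)$ converges to $v\mapsto\bar Y-Av$. Since $A'$ is surjective, we can choose $v_N\to u^\dagger(z^*)$ so that the terms of degree less than $q$ in (19) form the optimal polynomial $P$, up to a constant. Hence $\limsup\Psi(\hat u)$ is at most the minimum value in (18) at $z^*$.

By unisolvence, the coefficients in (19) at $v=\hat u$ are therefore $O(1+N^{-1/2}|\hat u|_M)$. Injectivity of $A$ shows that $\hat u$ is bounded, and then $J_{q-1}R_{\hat u}(\hat\theta)\to0$. Every limit point $v$ of $\hat u$ is thus feasible in (18), and (19) gives $|\bar Y''-A''v|_{z^*}^2\le\limsup\Psi(\hat u)$. So $v=u^\dagger(z^*)$, as claimed.

**Step 2: entries of both signs.** Let $\Pi$ be the projection onto the orthogonal complement of $\bar Y'$, which has dimension $d=d_{q-1}-1$. The constraint in (18) gives $u^\dagger\ne0$ and $\sum_mu_m^\dagger\Pi Y_m'=0$. So $u^\dagger(z)$ has both a positive and a negative entry for every $z$, unless the event
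$$
E=\big\{0\in{\rm conv}(\Pi Y_1',\dots,\Pi Y_M')\big\}
$$
occurs. Wagner and Welzl [20] proved that the convex hull of $M$ i.i.d. points with a density on $\mathbb R^d$ contains the origin with probability at most $2^{1-M}\sum_{i=0}^{M-d-1}\binom{M-1}i$. This is the bound in the theorem.

Our points need not have a density. However, by A5 any $d$ of them are almost surely linearly independent. On $E$, the origin is then interior to their hull, which is an open condition. Adding Gaussian noise of vanishing variance and applying Fatou's lemma shows that the same bound holds for $\Pr(E)$.

**Step 3: no cancellation.** For a nonempty proper subset $I\subset\{1,\dots,M\}$, put
$$
\phi_I(z)=\sum_{m\in I}u_m^\dagger(z)\,\partial_1f_m(\theta_\star).
$$
The form $|\cdot|_z^2$ is a Schur complement of the sample covariance of the monomials, and (18) is solved by a linear system. So $\phi_I$ is a rational function of $z$. We show that almost surely it is not identically zero.

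Choose a deterministic $z^0$ with exactly $M+1$ distinct points, such that evaluation at these points has rank $d_{q-1}+1$ on polynomials of degree less than $q$, and rank $M+1$ on polynomials of degree at most $q$. Then $|y|_{z^0}=|Wy|$ for a matrix $W$ of full row rank $M-d_{q-1}$. The vectors $V_m=(Y_m',WY_m'')\in\mathbb R^M$ are i.i.d. and give zero mass to hyperplanes, so almost surely they form a basis.

The linear system for (18) is therefore nonsingular at $z^0$. Its solution is determined by $\sum_mu_m^\dagger V_m=M\bar V$, where $\bar V=\mathbb EV_1$. By Cramer's rule,
$$
\det(V_1,\dots,V_M)\,\phi_I(z^0)=M\sum_{m\in I}V_{m,1}\det(V_1,\dots,V_{m-1},\bar V,V_{m+1},\dots,V_M).
$$
The right side is multilinear in $V_1,\dots,V_M$. To see that it is a nonzero form, take $i\in I$ and $j\notin I$. Let $V_i$ be the first coordinate vector and $V_j=\bar V-V_i$. These are linearly independent, because $\bar V$ is nonzero with first coordinate zero. Completing them to a basis gives $\phi_I(z^0)=M$.

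By induction on the number of arguments, a nonzero multilinear form is almost surely nonzero at independent vectors that give zero mass to hyperplanes. Consequently, for almost every subsample, the set $\mathcal O$ of unisolvent $z$ at which no $\phi_I$ vanishes is open and has full measure.

**Step 4: the error after clipping.** Condition on such a subsample outside $E$. By A2, we still have $\|F-\bar f\|\to0$ in probability. We use the entropy inequality
$$
\mu(\mathcal B)\log\frac1{\mu'(\mathcal B)}\le{\rm KL}(\mu\|\mu')+\log2,\tag{20}
$$
valid for probability measures $\mu,\mu'$ and any event $\mathcal B$.

Under $\pi^{\otimes S}$, Lemma 1 bounds the density of $z$ by $C\exp(-c\sum_s|z_s|)$. Apply (20) with $\mu=\pi_w^{\otimes S}$ and $\mu'=\pi^{\otimes S}$. It follows that for each $\eta>0$ there is a compact set $\mathcal K\subset\mathcal O$, independent of $N$ and $w$, that contains $z$ with probability at least $1-\eta$ whenever ${\rm KL}(\pi_w\|\pi)\le L$.

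The condition $\mathbf 1^Tw\le LN$ bounds $u$. By Step 1 and compactness, the clipped weights $u^+$ converge to $(u^\dagger(z))_+$, uniformly over such $u$ and over $z\in\mathcal K$. By Step 2, the set $I=\{m:u_m^\dagger(z)>0\}$ is nonempty and proper, so
$$
\partial_1F_{(u^\dagger(z))_+}(\theta_\star)=\phi_I(z)/M
$$
is bounded away from zero on $\mathcal K$. Thus eventually $|\partial_1F_{u^+}(\theta_\star)|\ge c$ and $\|F_{u^+}\|\le C$, with constants depending on the subsample and $\mathcal K$.

There is then a small ball $\mathcal B$ about $\theta_\star$, and a nearby translate $\mathcal B'$ of it, with $\inf_{\mathcal B'}F_{u^+}\ge\sup_{\mathcal B}F_{u^+}+c$. Since the prior is bounded above and below there, $\pi_{w^+}(\mathcal B)\le Ce^{-cN}$. On the other hand, the growth bound in Lemma 1 gives $\pi(\mathcal B^c)\le Ce^{-cN}$. Applying (20) to $\mathcal B^c$ yields ${\rm KL}(\pi_{w^+}\|\pi)\ge c'N$ for large $N$, where $c'>0$ depends on the subsample and $\eta$.

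So for almost every subsample outside $E$, the conditional probability of the event in the theorem has limit superior at most $\eta$ once $c<c'$. Let $c\downarrow0$ and then $\eta\downarrow0$. Fatou's lemma and dominated convergence bound the left side of the theorem by $\Pr(E)$, and Step 2 completes the proof. ∎
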